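\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Distributionally Robust Observable Strategic Queues\\ with Unknown Arrival Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper studies Naor's join-or-balk model when the arrival rate changes over time in an unknown way. The rate may be any nonanticipating process in a given bounded interval, including one that reacts to the queue. Its long-run distribution is only known to lie in a closed convex ambiguity set. Customers observe either the queue length, with exponential service, or the workload, with general bounded service times. We prove that one fixed toll maximizes the worst-case social benefit rate among all history-dependent policies, and that one arrival scenario holds every policy to this value. When the ambiguity set has a smallest Lorenz curve, as the mean--MAD set does, the value is given by a nonlinear Pollaczek--Khinchine equation, and Naor's ordering of the three optimal thresholds holds. Finally, for exponential service and a known rate distribution with a positive continuous density at capacity, we obtain exact cube-root asymptotics of the welfare loss at large rewards. No policy can guarantee a loss of smaller order, even if the rate is observed and evolves independently of the queue.
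\end{abstract}

\section{Introduction}

In the model of Naor \cite{naor}, customers arrive at a first-come-first-served server according to a Poisson process, and service is exponential with rate $\mu$. Service is worth $R$, time in the system costs $C$ per unit, and each customer looks at the queue before deciding whether to join. Two conclusions of this model shaped the subsequent literature \cite{hh}. First, a fixed toll, which induces a joining threshold, is enough to reach the social optimum. Second, the thresholds preferred by a revenue maximizer, a social optimizer and an individual customer satisfy $n_r\le n_s\le n_e$. Hassin and Snitkovsky \cite{hs} give general conditions for this ordering when the model is known.

The right toll depends on the arrival rate, which is rarely known. Liu and Hasenbein \cite{lh} draw the rate from a known distribution. Wang, Narayana Prasad, Hanasusanto and Hasenbein \cite{wang}, whose paper is our starting point, require only that this distribution belong to an ambiguity set, and choose the threshold with the best worst-case performance. For the set specified by the support, mean and mean-absolute deviation (MAD), they obtain the worst-case revenue in closed form. Their social problem has a closed form when the mean load is at most one and the threshold is at most $R\mu/C-1$, and is otherwise a semidefinite program. They show that both robust thresholds can be taken no larger than $n_e$, but do not compare the two. Related bounds are available for the $M/M/s$ queue with a random rate \cite{second} and for the $GI/G/1$ queue under MAD information \cite{mad}.

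In \cite{lh,wang,second} the rate is \emph{frozen}: it is drawn once and never changes. This raises two objections. A frozen rate can be learned \cite{csz}, so a manager has little reason to commit to one threshold. And if the rate is not frozen, the computed worst case need not be a guarantee. Actual demand is seasonal, bursty and responsive to congestion, and its dynamics are harder to estimate than its histogram. We therefore ask what the best regulation is when the ambiguity set describes only \emph{how often} each rate occurs, and says nothing about \emph{when}.

The closest work on dynamic ambiguity treats queueing control as a zero-sum game. Altman and Hordijk \cite{ah} study worst-case control through Markov games, and Jain, Lim and Shanthikumar \cite{jls} prove that a threshold is optimal when uncertainty in the intensities is measured by relative entropy. Our auxiliary penalized game is of this kind. The problem itself is different, because an ambiguity set for the long-run distribution couples nature's choices across all states and times. We handle this coupling with Blackwell's approachability method \cite{blackwell}, which Shimkin and Shwartz \cite{ss} extended to Markov systems. Bounds for queues whose intensity is a random process independent of the queue go back to the work on Ross's conjecture; see \cite{rolski}. Nonlinear balance equations similar in form to ours occur in mean-field load balancing \cite{vdk,hv}, and cube-root losses occur in dynamic pricing with known demand \cite{kr,qv}.

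We treat two settings together: exponential service with an observable queue length, and general bounded service times with an observable workload. The rate is bounded throughout. Our contributions are the following.
\begin{enumerate}
\item For \emph{every} closed convex ambiguity set, a fixed toll is maximin optimal among all policies, including policies that learn, randomize, or see the current rate. The game has a saddle point: one scenario respects the ambiguity set under every policy and holds them all to the same value (Theorem~\ref{thm:main}).
\item If the ambiguity set contains a distribution with a smallest Lorenz curve $G$ and a positive mean, we solve the game explicitly (Theorem~\ref{thm:closed}). With an observable queue length, the solution amounts to iterating $u\mapsto\epsilon+G(u)$. This covers the MAD set at every load. For these sets, Naor's full ordering holds in both settings (Theorem~\ref{thm:order}).
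\item For exponential service and a known rate distribution with a positive continuous density at capacity, we determine the loss relative to the fluid benchmark as $\nu=R\mu/C\to\infty$. It is of order $\nu^{1/3}$, with an explicit constant. The robust thresholds are asymptotically $6^{1/3}$ times those of the frozen model. Knowing a frozen rate reduces the loss to $O(\log^2\nu)$, but observing an exogenously fluctuating rate does not improve the order $\nu^{1/3}$ (Theorem~\ref{thm:asym}).
\end{enumerate}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:general} proves the optimality of a fixed toll. Section~\ref{sec:lorenz} derives the explicit solution and the ordering. Section~\ref{sec:asym} compares the model with the frozen one, and Section~\ref{sec:num} gives an example. The appendices contain the deferred proofs.

\paragraph{Notation:} We write $x^+=\max\{x,0\}$, $\one\{\cdot\}$ for an indicator, $\delta_x$ for a unit mass, and $\|\cdot\|_\infty$ for the uniform norm. A random rate is denoted by $\tilde\rho$, and $\PP^{-1}$ is the quantile function of $\PP$. Sets of distributions carry the weak topology. A nondecreasing right-continuous function is identified with its Stieltjes measure.

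\section{Strategic Queues Model with Unknown Dynamics}\label{sec:model}

We measure time in units of $1/\mu$ and money in units of $C/\mu$. The reward is then $\nu=R\mu/C$, which we assume exceeds one, and we put $\kappa=\nu-1$. The system starts empty. An arrival at time $t$ observes the state $X_{t-}$, defined in one of two ways.
\begin{itemize}
\item[(L)] $X_t$ is the number in the system, and service times are exponential with mean one.
\item[(W)] $X_t$ is the workload. A customer's service time is drawn only after she joins, from a distribution that nature selects, possibly adaptively, from a set $\mathcal B$ of distributions with mean one. We assume that some $B^\star\in\mathcal B$ with bounded support dominates all of $\mathcal B$ in the convex order.
\end{itemize}
In (W), the set $\mathcal B$ may be a singleton. It may also be a support--mean--MAD set, for which $B^\star$ is the three-point distribution of Ben-Tal and Hochman \cite{bh}. We say that service is \emph{extremal} if we are in (L), or if nature always selects $B^\star$. Define
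\[
K=\delta_1,\quad \bar s=1\quad\text{in (L)},\qquad K(dy)=B^\star((y,\infty))\,dy,\quad \bar s=\max\operatorname{supp}B^\star\quad\text{in (W)}.
\]
In both settings, $K$ is a probability measure on $(0,\bar s]$.

Customers arrive with stochastic intensity $\rho_t\in\Xi=[a,b]$, where $0\le a<b<\infty$. A \emph{scenario} is a rule by which nature chooses $\rho_t$, and the service distribution in (W), from the history of arrivals and states before $t$ and from private randomness. A \emph{policy} is a rule that chooses the probability $\alpha_t\in[0,1]$ with which an arrival at $t$ joins. It may use the same history, the rates $(\rho_s)_{s\le t}$ and private randomness. The two rules generate the process by thinning a Poisson process of rate $b$. We let $(\cF_t)$ be the resulting filtration, for which $\rho$ and $\alpha$ are predictable.

The distribution of the rate over the horizon $T$ is
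\[
\bar\PP_T=\frac1T\,\EE\int_0^T\delta_{\rho_t}\,dt .
\]
The ambiguity set $\cP$ is a nonempty closed convex set of distributions on $\Xi$. A scenario is \emph{consistent} under a policy if every limit point of $\bar\PP_T$, as $T\to\infty$, lies in $\cP$. The scenarios of \cite{wang} are those with $\rho_t\equiv\tilde\rho\sim\PP\in\cP$. Periodic, Markov-modulated, self-exciting and state-dependent rates with the right long-run distribution are now allowed as well.

\subsection{Individual Optimization}
A customer who joins in state $x$ has expected net benefit $\kappa-x$, whatever the later arrivals are. Joining is voluntary and tolls are nonnegative, so $\alpha_t=0$ whenever $X_{t-}>\kappa$. In particular, $X_t\le\bar x:=\kappa+\bar s$. The fixed toll $\kappa-w$ induces the \emph{threshold} policy $\alpha_t=\one\{X_{t-}\le w\}$. The relevant thresholds form the set
\[
\cW=\{0,1,\dots,\lfloor\kappa\rfloor\}\quad\text{in (L)},\qquad \cW=[0,\kappa]\quad\text{in (W)}.
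\]
The individual threshold is $\hat w_e=\max\cW$. In (L) we also use Naor's notation $n=w+1$.

\subsection{Social Optimization}
The social benefit rate over the horizon $T$ is
\[
J_T=\frac1T\,\EE\int_0^T\alpha_t\rho_t(\kappa-X_t)\,dt .
\]
For a policy $\alpha$, let $Z_s(\alpha)$ be the infimum of $\liminf_{T\to\infty}J_T$ over the scenarios that are consistent under $\alpha$. The social optimizer maximizes $Z_s$ over all policies. We write $Z_s(w)$ for the value of a threshold, and $\hat w_s$ for any maximizer over $\cW$.

\subsection{Revenue Optimization}
As in \cite{naor,wang}, the revenue maximizer posts a fixed toll. Its worst-case revenue rate is
\[
Z_r(w)=(\kappa-w)\,\inf\ \liminf_{T\to\infty}\frac1T\,\EE\int_0^T\rho_t\one\{X_t\le w\}\,dt ,
\]
where the infimum is over the scenarios that are consistent under the threshold $w$. We write $\hat w_r$ for any maximizer over $\cW$.

\section{Strategic Queues with a General Ambiguity Set}\label{sec:general}

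Our solutions are expressed through nonlinear renewal equations. The first lemma collects their properties. The lemmas of this section that are not proved here are proved in Appendix~\ref{app:A}.

\begin{lem}\label{lem:volterra}
Let $\Gamma:\RR\to\RR_+$ be nondecreasing and $b$-Lipschitz, and let $f$ be bounded and Borel. The equation
\begin{equation}\label{eq:volterra}
Y(x)=f(x)+\int_{(0,x]}\Gamma(Y(x-y))\,K(dy),\qquad 0\le x\le\kappa,
\end{equation}
has a unique bounded Borel solution, to which successive approximations converge uniformly. The solution is nondecreasing in $f$, is Lipschitz in $(f,\Gamma)$ for the uniform norm, and is nondecreasing in $x$ if $f$ is. A bounded Borel function that satisfies \eqref{eq:volterra} with ``$\ge$'' on $[0,w]$ is at least $Y$ on $[0,w]$.
\end{lem}

Let $\mathcal C$ be the set of continuous functions $\phi:\Xi\to\RR$ with $\min\phi=0$. We regard $\phi(\rho)$ as a penalty that nature pays for using the rate $\rho$. The function
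\[
H_\phi(z)=\min_{\rho\in\Xi}\{\phi(\rho)+\rho z^+\}
\]
is nondecreasing and $b$-Lipschitz, and it vanishes for $z\le0$. By Lemma~\ref{lem:volterra}, there is a unique function $D_\phi$ on $(-\infty,\kappa]$ with $D_\phi(z)=z$ for $z\le0$ and
\begin{equation}\label{eq:D}
D_\phi(z)=z+\int H_\phi(D_\phi(z-y))\,K(dy).
\end{equation}
It is nondecreasing and has the sign of $z$. It is continuous, since the successive approximations started from $z\mapsto z$ are. Hence there is a unique $w_\phi\in[0,\kappa]$ with
\begin{equation}\label{eq:g}
g_\phi:=\kappa-w_\phi=H_\phi(D_\phi(w_\phi)).
\end{equation}
Define
\begin{equation}\label{eq:V}
V=\sup_{\phi\in\mathcal C}\Big\{g_\phi-\max_{\PP\in\cP}\EE_\PP[\phi(\tilde\rho)]\Big\},\qquad M=\kappa\bar x .
\end{equation}

\begin{thm}\label{thm:main}
In either setting, and for every closed convex ambiguity set $\cP$, the supremum in \eqref{eq:V} is attained at some $\phi^\star$, and the following hold.
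\begin{enumerate}
\item The fixed toll $g_{\phi^\star}$ yields $\liminf_T J_T\ge V$ in every consistent scenario. Moreover, $J_T\ge V-M/T$ whenever $\bar\PP_T\in\cP$.
\item There is a scenario that, under every policy, is consistent and yields $\limsup_T J_T\le V$.
\end{enumerate}
Consequently, $\max_\alpha Z_s(\alpha)=\max_{w\in\cW}Z_s(w)=V$.
\end{thm}

The proof uses two lemmas. The first expresses flow balance. For a bounded Borel function $\psi$ on $[0,\bar x]$, put
\[
K\psi(x)=\int\psi(x+y)\,K(dy),\qquad \Lambda_t\psi=\psi(X_t)\one\{X_t>0\}-\alpha_t\rho_t\,K\psi(X_t).
\]

\begin{lem}\label{lem:balance}
Fix a policy, a scenario and times $t_1<t_2$, and let $I=\EE[\int_{t_1}^{t_2}\Lambda_t\psi\,dt\mid\cF_{t_1}]$. If $\psi$ is nonincreasing, then $I\ge-\bar x\|\psi\|_\infty$. If service is extremal, then $|I|\le\bar x\|\psi\|_\infty$ for every $\psi$.
\end{lem}

The second lemma solves the penalized game. Let $v_\phi(x)=D_\phi(w_\phi-x)$, and let $\rho_\phi(x)$ be the smallest minimizer of $\phi(\rho)+\rho\,v_\phi(x)^+$ over $\Xi$.

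\begin{lem}\label{lem:penalized}
Let $\phi\in\mathcal C$ and $I=\EE[\int_{t_1}^{t_2}(\alpha_t\rho_t(\kappa-X_t)+\phi(\rho_t)-g_\phi)\,dt\mid\cF_{t_1}]$.
\begin{enumerate}
\item Under the toll $g_\phi$, we have $I\ge-M$ in every scenario.
\item If service is extremal and $\rho_t=\rho_\phi(X_{t-})$ on $(t_1,t_2]$, then $I\le M$ under every policy.
\end{enumerate}
\end{lem}

\begin{proof}
We drop the subscript $\phi$ and set $\psi(x)=H(v(x))-g$. This function is nonincreasing, $\psi(0)=0$ by \eqref{eq:g}, and $\|\psi\|_\infty\le g\le\kappa$. Equation \eqref{eq:D} at $z=w-x$ reads
\begin{equation}\label{eq:v}
v(x)=w-x+g+K\psi(x)=\kappa-x+K\psi(x).
\end{equation}
Therefore
\[
\alpha_t\rho_t(\kappa-X_t)+\phi(\rho_t)-g=\big[\phi(\rho_t)+\alpha_t\rho_t v(X_t)-H(v(X_t))\big]+\Lambda_t\psi .
\]
Under the toll $g$, customers join exactly when $v\ge0$. Then $\alpha_tv(X_t)=v(X_t)^+$ for almost every $t$, and the bracket is nonnegative by the definition of $H$. If instead $\rho_t=\rho_\phi(X_{t-})$, the bracket is nonpositive for almost every $t$, because $\alpha_tv\le v^+$. Lemma~\ref{lem:balance} gives both claims.
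\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Attainment.} Since $H_\phi(z)\le bz^+$, Lemma~\ref{lem:volterra} gives a constant $\ell$ with $D_\phi\le\ell$ for all $\phi$. The function $\phi^\circ(\rho)=\min_{\rho'}\{\phi(\rho')+\ell|\rho-\rho'|\}$ belongs to $\mathcal C$, is $\ell$-Lipschitz, and is at most $\phi$. Also $H_{\phi^\circ}=H_\phi$ on $(-\infty,\ell]$, so $g_{\phi^\circ}=g_\phi$. We may thus restrict \eqref{eq:V} to the $\ell$-Lipschitz members of $\mathcal C$, which form a compact set. The map $\phi\mapsto D_\phi$ is continuous by Lemma~\ref{lem:volterra}. So is $\phi\mapsto w_\phi$, because $w+H_\phi(D_\phi(w))$ increases in $w$ with slope at least one. Hence the supremum is attained. Taking $\phi=0$ shows that $V\ge0$.

\emph{Statement 1.} By Lemma~\ref{lem:penalized}, the toll $g_{\phi^\star}$ gives $J_T\ge g_{\phi^\star}-\EE_{\bar\PP_T}[\phi^\star]-M/T$. Both claims follow.

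\emph{Statement 2.} Nature uses extremal service and adjusts its penalty over time, so as to meet the constraint and limit the benefit simultaneously. Let $\Phi(\rho)=((\rho/2b)^i)_{i\ge1}\in\ell^2$, and consider the closed convex set
\[
\mathcal T=(-\infty,V]\times\{\EE_\PP[\Phi(\tilde\rho)]:\PP\in\cP\}
\]
in the Hilbert space $\RR\times\ell^2$. Let $T_j=j(j+1)/2$. Define $Y_j\in\RR\times\ell^2$ as follows. Its first coordinate is the sum of $\kappa-X_{t-}$ over the joining times $t\le T_j$, and its second is $\int_0^{T_j}\Phi(\rho_t)\,dt$. Let $\tau_j$ be the projection of $Y_j/T_j$ onto $\mathcal T$, and write $e_j=Y_j-T_j\tau_j=(\beta,\vartheta)$. Then $\beta\ge0$, and $\tau_j$ maximizes $\langle e_j,\cdot\rangle$ over $\mathcal T$, so
\begin{equation}\label{eq:support}
\langle e_j,\tau_j\rangle=\beta V+\max_{\PP\in\cP}\EE_\PP\langle\vartheta,\Phi(\tilde\rho)\rangle .
\end{equation}

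On $[0,T_1]$ nature uses the rate $a$. On $(T_j,T_{j+1}]$ it proceeds as follows, with $c=\min_\rho\langle\vartheta,\Phi(\rho)\rangle$. If $\beta=0$, it uses the smallest rate that attains $c$. If $\beta>0$, it sets $\phi=(\langle\vartheta,\Phi\rangle-c)/\beta\in\mathcal C$ and uses $\rho_t=\rho_\phi(X_{t-})$. This rule is measurable, since the smallest minimizer of a jointly continuous function over $\Xi$ is lower semicontinuous in the parameters. It makes no reference to the policy.

If $\beta>0$, then Lemma~\ref{lem:penalized}, \eqref{eq:V} and \eqref{eq:support} give, under any policy,
\[
\EE[\langle e_j,Y_{j+1}-Y_j\rangle\mid\cF_{T_j}]\le(j+1)(\beta g_\phi+c)+\beta M\le(j+1)\langle e_j,\tau_j\rangle+M\|e_j\| .
\]
If $\beta=0$, the left side equals $(j+1)c$, and the final bound holds again. The points $\tau_j$ are uniformly bounded, as their first coordinates lie in $[0,V]$. Since arrivals are dominated by a Poisson process of rate $b$, we have $\EE\|Y_{j+1}-Y_j\|^2=O(j^2)$ and $\EE\|e_j\|=O(j^2)$. Moreover,
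\[
\|e_{j+1}\|\le\|Y_{j+1}-T_{j+1}\tau_j\|=\|e_j+(Y_{j+1}-Y_j-(j+1)\tau_j)\| .
\]
Squaring gives $\EE\|e_{j+1}\|^2\le\EE\|e_j\|^2+O(j^2)$. Hence $\EE\|e_j\|^2=O(j^3)$, and $\EE\|e_j\|/T_j\to0$.

Now $\EE[Y_j]/T_j=(J_{T_j},\EE_{\bar\PP_{T_j}}[\Phi])$, and the distance to $\mathcal T$ is a convex function. Thus the distance from $(J_T,\EE_{\bar\PP_T}[\Phi])$ to $\mathcal T$ tends to zero along $T=T_j$. It does so along all $T$, because this vector varies by $O(1/j)$ on $[T_j,T_{j+1}]$. It follows that $\limsup_TJ_T\le V$, and that every limit point of $\bar\PP_T$ has the moments of a member of $\cP$. Moments determine a distribution on $\Xi$, so the scenario is consistent.
\end{proof}

\begin{rem}
The theorem also solves the revenue problem with unrestricted dynamic tolls. Revenue never exceeds social benefit. Charging $\kappa-x$ in the states $x\le w_{\phi^\star}$, and closing the queue in the others, makes the two equal. So the maximin revenue is $V$. For a known rate, this extraction argument is due to Chen and Frank \cite{cf}.
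\end{rem}

In setting (L), the value reduces to worst-case expectations of concave piecewise affine functions.

\begin{prop}\label{prop:reform}
In setting (L), for an integer $1\le n\le\nu$ and $v=(v_0,\dots,v_{n-1})\in\RR^n$, put $v_n=0$, $\ell_0(\rho)=v_0\rho$, and $\ell_k(\rho)=\nu-k-v_{k-1}+v_k\rho$ for $1\le k\le n$. Then
\[
V=\max_{n}\ \max_{v\in\RR^n}\ \min_{\PP\in\cP}\ \EE_\PP\Big[\min_{0\le k\le n}\ell_k(\tilde\rho)\Big],
\]
and every maximizing $n$ is an optimal threshold.
\end{prop}

\begin{proof}
Let $\psi(0)=0$ and $\psi(k)=v_{k-1}-\nu+k$ for $1\le k\le n$. Under the threshold $n$, we have $\alpha_t\rho_t(\kappa-X_t)=\ell_{X_t}(\rho_t)+\Lambda_t\psi$ for almost every $t$. By Lemma~\ref{lem:balance}, the objective at $(n,v)$ is at most the worst-case benefit rate of this threshold, and hence at most $V$. Conversely, take $\phi=\phi^\star$, $n=\lfloor w_\phi\rfloor+1$ and $v_k=v_\phi(k)^+$. By \eqref{eq:v}, $\psi(k)=H_\phi(v_k)-g_\phi$ for $0\le k\le n$. Thus $\ell_k(\rho)=v_k\rho-\psi(k)\ge g_\phi-\phi(\rho)$, and the objective is at least $V$.
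\end{proof}

For example, let $\cP$ be the 1-Wasserstein ball of radius $r>0$ around the empirical distribution of $\hat\rho_1,\dots,\hat\rho_N$. By Wasserstein duality \cite[Theorem 4.2]{ek}, the problem for each $n$ is the linear program
\[
\max_{v,\,s,\,\gamma\ge0}\Big\{\frac1N\sum_{i=1}^Ns_i-\gamma r\ :\ s_i\le\ell_k(\rho)+\gamma|\rho-\hat\rho_i|\quad\forall i,\ \forall k,\ \forall\rho\in\{a,\hat\rho_i,b\}\Big\}.
\]

\section{Strategic Queues with a Smallest Lorenz Curve}\label{sec:lorenz}

The (generalized) Lorenz curve of $\PP$ is $G_\PP(u)=\int_0^u\PP^{-1}(z)\,dz$ for $u\in[0,1]$. It gives the fewest arrivals that can fall in a fraction $u$ of the time: for $\tilde\rho\sim\PP$ and any event $E$,
\begin{equation}\label{eq:lorenz}
\EE[\tilde\rho\,\one\{E\}]\ge G_\PP(\Pr(E)).
\end{equation}
Throughout this section we assume that
\begin{equation}\label{eq:least}
\text{some }\PP^\star\in\cP\text{ with positive mean satisfies }G:=G_{\PP^\star}\le G_\PP\text{ for all }\PP\in\cP .
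\end{equation}
This holds for any single distribution with positive mean. Corollary~\ref{cor:mad} verifies it for the MAD set. We extend $G$ by zero for $u<0$ and with slope $b$ for $u>1$, so that it is convex, nondecreasing and $b$-Lipschitz.

Let $U_\epsilon$ solve
\begin{equation}\label{eq:PK}
U_\epsilon(x)=\epsilon+\int_{(0,x]}G(U_\epsilon(x-y))\,K(dy),\qquad0\le x\le\kappa .
\end{equation}
For $\PP^\star=\delta_\rho$ in setting (W), this is the Pollaczek--Khinchine equation for the workload distribution, with idle probability $\epsilon$. Put $A_\epsilon(x)=G(U_\epsilon(x))$ for $x\ge0$, and $A_\epsilon(x)=0$ for $x<0$.

By Lemma~\ref{lem:volterra}, $U_\epsilon(x)$ and $A_\epsilon(x)$ are nondecreasing in both arguments and Lipschitz in $\epsilon$. They are convex in $\epsilon$, since the successive approximations are. As functions of $x\ge0$, they are constant on each $[k,k+1)$ in (L) and continuous in (W). As $A_0\equiv0$ and $G(1)>0$, each $w\in\cW$ has a unique $\epsilon_w\in(0,1)$ with
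\begin{equation}\label{eq:eps}
A_{\epsilon_w}(w)=1-\epsilon_w .
\end{equation}
In (W), $\epsilon_w$ is continuous in $w$. Finally, define
\[
\Omega_w(\epsilon)=(\kappa-w)(1-\epsilon)+\int_0^wA_\epsilon(x)\,dx,\qquad\Omega(w)=\Omega_w(\epsilon_w).
\]

\subsection{Social Optimization}

\begin{thm}\label{thm:closed}
Under \eqref{eq:least}, in either setting, $V=\max_{w\in\cW}\Omega(w)$. The socially optimal thresholds are exactly the maximizers of $\Omega$.
\end{thm}

We need three lemmas, the last two of which are proved in Appendix~\ref{app:B}. Write
\[
F_T(x)=\frac1T\,\EE\int_0^T\one\{X_t\le x\}\,dt,\qquad A^T(x)=\frac1T\,\EE\int_0^T\alpha_t\rho_t\one\{X_t\le x\}\,dt .
\]
Then $J_T=\int_0^\kappa A^T(x)\,dx$. Under the threshold $w$, the throughput is $A^T(w)$.

\begin{lem}\label{lem:lower}
Under a threshold $w\in\cW$ and any consistent scenario,
\[
\liminf_TA^T(w)\ge1-\epsilon_w,\qquad\liminf_TJ_T\ge\min_{0\le\epsilon\le\epsilon_w}\Omega_w(\epsilon).
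\]
\end{lem}

\begin{proof}
Consider any sequence of horizons along which $F_T(0)$ converges, say to $\epsilon$. Lemma~\ref{lem:balance} with $\psi=\pm1$ gives $A^T(w)\to1-\epsilon$. With $\psi=\one\{\cdot\le x\}$, it gives
\[
F_T(x)\ge F_T(0)+\int_{(0,x]}A^T(x-y)\,K(dy)-\bar x/T .
\]
All arrivals in the states $x\le w$ join. Applying \eqref{eq:lorenz} at a uniformly chosen time therefore yields
\[
A^T(x)\ge G_{\bar\PP_T}(F_T(x))\ge G(F_T(x))-o(1)\qquad\text{uniformly on }[0,w].
\]
The last step uses consistency, \eqref{eq:least}, and the continuity of $\PP\mapsto G_\PP$ in the uniform norm. Thus $F_T$ satisfies \eqref{eq:PK} on $[0,w]$ with ``$\ge$'' and with $\epsilon-o(1)$ in place of $\epsilon$. By Lemma~\ref{lem:volterra}, $F_T\ge U_\epsilon-o(1)$, and so $A^T\ge A_\epsilon-o(1)$, uniformly on $[0,w]$. Taking $x=w$ gives $1-\epsilon\ge A_\epsilon(w)$, that is, $\epsilon\le\epsilon_w$. Since $A^T$ is constant on $[w,\kappa]$, integration gives $J_T\ge\Omega_w(\epsilon)-o(1)$.
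\end{proof}

The next lemma is proved by pairing the lowest rates with the least congested states.

\begin{lem}\label{lem:attain}
For each threshold $w\in\cW$, there is a scenario in which $\bar\PP_T\to\PP^\star$, $A^T(w)\to1-\epsilon_w$ and $J_T\to\Omega(w)$.
\end{lem}

\begin{lem}\label{lem:monotone}
On $\cW$, the idle probability $\epsilon_w$ is strictly decreasing, and the consumer surplus $\Sigma(w)=\int_0^wA_{\epsilon_w}(x)\,dx$ is strictly increasing.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Lemma~\ref{lem:attain} gives $Z_s\le\Omega$ on $\cW$. Let $w$ maximize $\Omega$. We show that
\begin{equation}\label{eq:saddle}
\Omega_w(\epsilon)\ge\Omega(w)\qquad\text{for all }\epsilon\in[0,\epsilon_w].
\end{equation}
Lemma~\ref{lem:lower} then gives $Z_s(w)=\Omega(w)$, and the result follows from Theorem~\ref{thm:main}.

If $w=0$, then \eqref{eq:saddle} holds because $\Omega_0$ is decreasing. Suppose that $w>0$.

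In (L), let $w'=w-1$, so that $\epsilon_{w'}>\epsilon_w$. Since $A_{\epsilon_{w'}}=1-\epsilon_{w'}$ on $[w',w)$, we have $\Omega_w(\epsilon_{w'})=\Omega(w')\le\Omega_w(\epsilon_w)$. The convex function $\Omega_w$ is therefore nonincreasing on $[0,\epsilon_w]$, which gives \eqref{eq:saddle}.

In (W), take any $w'<w$. Since $A_{\epsilon_w}\le1-\epsilon_w$ on $[w',w]$, we have
\[
\Omega_{w'}(\epsilon_{w'})\le\Omega(w)\le\Omega_{w'}(\epsilon_w).
\]
As $\epsilon_{w'}>\epsilon_w$, convexity gives $\Omega_{w'}(\epsilon)\ge\Omega(w)$ on $[0,\epsilon_w]$. Letting $w'\uparrow w$ proves \eqref{eq:saddle}.
\end{proof}

For a threshold that is not optimal, we claim only $Z_s(w)\le\Omega(w)$, together with the bound in Lemma~\ref{lem:lower}.

\subsection{Revenue Optimization}

\begin{thm}\label{thm:order}
Under \eqref{eq:least}, in either setting, $Z_r(w)=(\kappa-w)(1-\epsilon_w)$ for every $w\in\cW$. All optimal thresholds satisfy
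\[
\hat w_r\le\hat w_s\le\hat w_e .
\]
\end{thm}

\begin{proof}
The formula follows from Lemmas~\ref{lem:lower} and~\ref{lem:attain}. Hence $\Omega=Z_r+\Sigma$. If $\hat w_r>\hat w_s$, Lemma~\ref{lem:monotone} would give $\Omega(\hat w_r)>\Omega(\hat w_s)$, contrary to Theorem~\ref{thm:closed}. The second inequality holds because $\hat w_e=\max\cW$.
\end{proof}

Deducing the ordering from the consumer surplus is a familiar step (compare \cite{hs}). The work here lies in Theorem~\ref{thm:closed} and Lemma~\ref{lem:monotone}.

In setting (L), the solution is elementary. For the threshold $n=w+1$, equations \eqref{eq:PK} and \eqref{eq:eps} say that $\epsilon=\epsilon_w$ is the unique number for which
\begin{equation}\label{eq:recursion}
u_0=\epsilon,\qquad u_{k+1}=\epsilon+G(u_k),\qquad u_n=1 .
\end{equation}
It can be found by bisection, and then
\begin{equation}\label{eq:explicit}
\Omega(w)=\nu(1-\epsilon)-\sum_{k=0}^{n-1}(1-u_k),\qquad Z_r(w)=(\nu-n)(1-\epsilon).
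\end{equation}
For $G(u)=\rho u$, these are Naor's formulas.

\begin{cor}\label{cor:mad}
Let $\cP$ consist of the distributions on $[a,b]$ with mean $m\in(a,b)$ and MAD $d$, where $0\le d\le2(m-a)(b-m)/(b-a)$. Then Theorems~\ref{thm:closed} and~\ref{thm:order} hold with
\[
G(u)=\max\{au,\ mu-d/2,\ m-b(1-u)\},\qquad u\in[0,1].
\]
\end{cor}

\begin{proof}
Every $\PP\in\cP$ satisfies $a\le\PP^{-1}\le b$ and $\EE_\PP(m-\tilde\rho)^+=d/2$, so $G_\PP$ dominates each of the three affine functions. Equality holds for the distribution of \cite{bh}, which has mass $d/(2(m-a))$ at $a$, mass $d/(2(b-m))$ at $b$, and the rest at $m$.
\end{proof}

\section{Comparison with a Frozen Arrival Rate}\label{sec:asym}

We now measure the cost of unknown dynamics, and ask how much of it is due to nature's ability to react to the queue. Consider setting (L) with $\cP=\{\PP\}$, and let
\[
\theta=\EE_\PP[\min\{\tilde\rho,1\}],\qquad q=\PP(\tilde\rho>1).
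\]
The \emph{loss} of a policy is the fluid benchmark $\nu\theta$ minus its social benefit rate.

\begin{thm}\label{thm:asym}
In setting (L), let $\cP=\{\PP\}$, where $\PP$ has a continuous density in a neighborhood of $1$ with value $p>0$ at $1$. The following hold as $\nu\to\infty$.
\begin{enumerate}
\item With $c=4\pi^2p$,
\[
\nu\theta-V\sim\tfrac32(cq^2\nu)^{1/3},\qquad\hat n_s\sim(c\nu/q)^{1/3},\qquad\hat n_r\sim(c\nu/\theta)^{1/3}.
\]
\item If the rate is frozen and the threshold is chosen before the rate is drawn, the optimal loss and thresholds obey the same formulas with $c=2\pi^2p/3$. If the threshold may depend on the frozen rate, the optimal loss is $O(\log^2\nu)$.
\item There is $c'>0$ with the following property. For every large $\nu$, there is a stationary Markov rate process with marginal $\PP$, evolving independently of the queue, under which every policy has $\limsup_TJ_T\le\nu\theta-c'\nu^{1/3}$.
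\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:C}. Statements 1 and 2 show that the frozen model understates both thresholds, and the optimal loss, by the asymptotic factor $6^{1/3}\approx1.82$. Statement 3 applies to policies that observe the current rate and know its dynamics. The large gain from knowing the rate in statement 2 thus depends on the rate being frozen. Against exogenous fluctuations, the fixed toll already guarantees a loss within a constant factor of the best possible guarantee.

\section{Numerical Example}\label{sec:num}

Take setting (L) with $\nu=12$ and the MAD set with $[a,b]=[0,2]$, $m=1$ and $d=1/2$. Then $G(u)=\max\{0,u-\frac14,2u-1\}$, and \eqref{eq:recursion} can be solved by hand. For $n=4$, it gives $(u_0,\dots,u_4)=(14,19,24,29,36)/36$. Table~\ref{tab} lists the first six thresholds; the larger ones perform worse than the optima shown.

\begin{table}[h]
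\centering
\begin{tabular}{lcccccc}
\toprule
Threshold $n$&1&2&3&4&5&6\\
\midrule
Worst-case idle probability&$5/8$&$1/2$&$3/7$&$7/18$&$4/11$&$9/26$\\
$\Omega$&4.125&5.250&5.679&\textbf{5.722}&5.591&5.365\\
$Z_r$&4.125&5.000&\textbf{5.143}&4.889&4.455&3.923\\
Worst-case revenue, frozen rate \cite{wang}&4.583&\textbf{5.476}&5.475&5.135&4.639&4.060\\
\bottomrule
\end{tabular}
\caption{Solution of the MAD example.}\label{tab}
\end{table}

Thus $\hat n_r=3$, $\hat n_s=4$ and $\hat n_e=12$. No policy can guarantee a social benefit rate above $103/18$, and the toll $8$ guarantees it. The frozen model recommends $n=2$ to the revenue maximizer and promises $5.476$, whereas that threshold guarantees only $5$ once the rate can move.

\section{Conclusion}

When only the long-run distribution of a bounded arrival rate is constrained, a fixed toll is exactly maximin optimal, in both the queue-length and the workload setting. If the ambiguity set has a smallest Lorenz curve, one nonlinear renewal equation gives the solution, and Naor's ordering holds. The exact value allows the rate to react to the queue. For exogenous fluctuations, we determined only the order of the loss, under the assumptions of Theorem~\ref{thm:asym}. We leave open the exact value of that game, as well as the case of general service times with only the queue length observed.

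\appendix
\section{Proofs of Section~\ref{sec:general}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:volterra}]
Since $K$ has no mass at zero, there is $\zeta>0$ with $b\int e^{-\zeta y}K(dy)\le1/2$. The right side of \eqref{eq:volterra} defines an order-preserving map of $Y$. It is a contraction with modulus $1/2$ for the norm $\sup_xe^{-\zeta x}|Y(x)|$, on $[0,\kappa]$ and on every $[0,w]$. This gives existence, uniqueness, convergence and Lipschitz dependence. Monotonicity in $f$ passes from the iterates to their limit. If $f$ is nondecreasing, the map preserves nondecreasing functions, because $\Gamma$ is nonnegative and nondecreasing. Finally, the iterates started from a function that satisfies ``$\ge$'' decrease to $Y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Let $h(x)=\sum_{k=1}^x\psi(k)$ in (L), and $h(x)=\int_0^x\psi(y)\,dy$ in (W). The oscillation of $h$ over the state space is at most $\bar x\|\psi\|_\infty$. In both settings, service changes $h(X_t)$ at the expected rate $-\psi(X_t)\one\{X_t>0\}$. Customers join with intensity $\alpha_t\rho_t$. Under extremal service, a customer who joins in state $x$ changes $h$ by $K\psi(x)$ on average. This is immediate in (L), and in (W) it follows from
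\[
\int(h(x+s)-h(x))\,B^\star(ds)=\int_0^\infty\psi(x+y)\,B^\star((y,\infty))\,dy .
\]
The compensation formula then gives $\EE[h(X_{t_2})-h(X_{t_1})\mid\cF_{t_1}]=-I$. If $\psi$ is nonincreasing in (W), then $h$ is concave. The mean jump under any member of $\mathcal B$ is then at least $K\psi(x)$, so the equality is replaced by ``$\ge$''. Both bounds follow.
\end{proof}

\section{Proofs of Section~\ref{sec:lorenz}}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:attain}]
Let $\epsilon=\epsilon_w$ and $A(x)=A_\epsilon(\min\{x,w\})$, and define the measure $F=\epsilon\delta_0+K*A$. By \eqref{eq:eps}, $F$ is a probability distribution on $[0,\bar x]$. By \eqref{eq:PK}, its distribution function equals $U_\epsilon$ on $[0,w]$. It is carried by the integers in (L), and its only atom in (W) is at zero. For $\xi\in[0,1]$, set
\[
\rho^\star(x,\xi)=(\PP^\star)^{-1}\big(F(x-)+\xi(F(x)-F(x-))\big),\qquad\lambda(x)=\one\{x\le w\}\int_0^1\rho^\star(x,\xi)\,d\xi .
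\]
Let $\tilde x\sim F$, and let $\tilde\xi$ be independent and uniform. The argument of $(\PP^\star)^{-1}$ at $(\tilde x,\tilde\xi)$ is uniform, and almost surely it is at most $F(x)$ exactly when $\tilde x\le x$. Hence $\rho^\star(\tilde x,\tilde\xi)\sim\PP^\star$ and $A(dx)=\lambda(x)F(dx)$. The definition of $F$ now gives, for bounded Borel $\psi$,
\begin{equation}\label{eq:stat}
\int(\psi-\lambda K\psi)\,dF=\epsilon\,\psi(0).
\end{equation}

Nature uses extremal service and the rate $\rho_t=\rho^\star(X_{t-},\xi_t)$, where $\xi_t$ is the fractional part of $t^2$. Let $k(x,\xi)$ be a bounded Borel function that depends on $\xi$ only when $x$ is an atom of $F$, and write $\langle k\rangle_T=T^{-1}\EE\int_0^Tk(X_t,\xi_t)\,dt$. We claim that
\begin{equation}\label{eq:ergodic}
\langle k\rangle_T\to\EE[k(\tilde x,\tilde\xi)].
\end{equation}
The lemma follows by taking $k$ to be a continuous function of $\rho^\star$, then $\rho^\star\one\{x\le w\}$, and then $\rho^\star\one\{x\le w\}(\kappa-x)$.

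First we show that $k$ can be replaced by $\bar k(x)=\int_0^1k(x,\xi)\,d\xi$. Fix one of the finitely many atoms $x_0$, and let $k_0$ be the periodic extension of $k(x_0,\cdot)-\bar k(x_0)$, which has a bounded primitive. Integration by parts gives
\[
\int_{t_1}^{t_2}k_0(t^2)\,dt=\int_{t_1^2}^{t_2^2}\frac{k_0(s)}{2\sqrt s}\,ds=O(1/t_1)
\]
uniformly in $t_2>t_1$. The times in $[\sqrt T,T]$ at which $X_t=x_0$ form a union of intervals, whose expected number is $O(T)$. Their total contribution is thus $O(\sqrt T)$, as is that of $[0,\sqrt T]$. So $\langle k-\bar k\rangle_T\to0$.

Next, let $f$ be bounded and Borel on $[0,\bar x]$. The equation $\psi-\lambda K\psi=f$ has a bounded Borel solution, because $\psi\mapsto\lambda K\psi$ is a contraction for the norm $\sup_xe^{\zeta x}|\psi(x)|$, with $\zeta$ as in the proof of Lemma~\ref{lem:volterra}. Lemma~\ref{lem:balance} and the previous step give $\langle f\rangle_T=F_T(0)\psi(0)+o(1)$, while \eqref{eq:stat} gives $\int f\,dF=\epsilon\psi(0)$. The choice $f=1$ shows that $F_T(0)\to\epsilon$. Hence $\langle f\rangle_T\to\int f\,dF$ for every $f$, which proves \eqref{eq:ergodic}.
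\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
Fix $w<w'$ in $\cW$, and write $\epsilon=\epsilon_w$ and $\epsilon'=\epsilon_{w'}$. We have $G(\epsilon)>0$, since otherwise $U_\epsilon\equiv\epsilon$ and \eqref{eq:eps} would give $\epsilon=1$. By convexity, $G$ is strictly increasing on $[\epsilon,\infty)$.

Suppose that $A_\epsilon(w')=A_\epsilon(w)$, and let $x\in[0,w]$ be the smallest point at which $A_\epsilon$ takes this positive value. Then $U_\epsilon(x)=U_\epsilon(w')$. By \eqref{eq:PK} and monotonicity, $A_\epsilon(x-y)=A_\epsilon(w'-y)$ for $K$-almost every $y$. In both settings, $K$ charges $(0,w'-x]$. For some $y$ in this interval we obtain $A_\epsilon(x-y)=A_\epsilon(x)$, contrary to the choice of $x$. Hence $A_\epsilon(w')>1-\epsilon$, which implies $\epsilon'<\epsilon$.

For the surplus, we shift one solution so that the two thresholds coincide. Let $s=w'-w$, and for $x\le w$ define
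\[
\Delta(x)=A_{\epsilon'}(x+s)-A_\epsilon(x),\qquad I(x)=\int_{-\infty}^x\Delta(y)\,dy .
\]
Then $I(w)=\Sigma(w')-\Sigma(w)$, $\Delta(w)=\epsilon-\epsilon'>0$, and $I\ge0$ on $(-\infty,0]$. Suppose that $I(w)\le0$. Then the largest minimizer $x_0$ of $I$ over $(-\infty,w]$ lies in $[0,w]$. In (L) it is an integer, because $I$ is affine between consecutive integers. Let $\tilde s=1$ in (L), and $\tilde s\sim B^\star$ in (W). By \eqref{eq:PK},
\[
U_{\epsilon'}(x_0+s)-U_\epsilon(x_0)=\epsilon'-\epsilon+\int\Delta(x_0-y)\,K(dy)=\epsilon'-\epsilon+\EE[I(x_0)-I(x_0-\tilde s)]<0 .
\]
Since $G$ is nondecreasing, $\Delta(x_0)\le0$, so $x_0<w$. By right-continuity, the strict inequality persists just to the right of $x_0$, and $\Delta\le0$ there too. Thus $I$ has a minimizer larger than $x_0$, a contradiction.
\end{proof}

\section{Proofs of Section~\ref{sec:asym}}\label{app:C}

\begin{proof}[Proof of Theorem~\ref{thm:asym} statement (1)]
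On $[0,1]$, let $\gamma(u)=G(u)-u+1-\theta$. This function is convex, with derivative $\PP^{-1}(u)-1$ almost everywhere. It vanishes only at $u^\star=1-q\in(0,1)$, and $\gamma(u)\sim(u-u^\star)^2/(2p)$ near that point. Put $\eta_n=\epsilon_{n-1}-(1-\theta)$ and $u_{-1}=0$. Then \eqref{eq:recursion} becomes
\[
u_{k+1}-u_k=\eta_n+\gamma(u_k),\qquad-1\le k<n,\qquad u_n=1 .
\]
If $\eta_n\le0$, the nondecreasing map $u\mapsto u+\eta_n+\gamma(u)$ would keep the sequence at or below $u^\star$. So $\eta_n>0$, and summing the steps gives $\eta_n\le1/(n+1)$.

Fix a small $\delta>0$, and let $\tau$ be the Lipschitz constant of $\gamma$ on $[u^\star-\delta,u^\star+\delta]$, so that $\tau=O(\delta)$. Call a step $[u_k,u_{k+1}]$ \emph{central} if it meets $[u^\star-\delta/2,u^\star+\delta/2]$. For large $n$, central steps lie within distance $\delta$ of $u^\star$, because the map is nondecreasing and moves the points $u^\star-\delta$ and $u^\star+\delta/2$ by $\eta_n+O(\delta^2)$. On a central step,
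\[
|\gamma(u)-\gamma(u_k)|\le\tau(u_{k+1}-u_k)=\tau(\eta_n+\gamma(u_k)).
\]
Such a step therefore contributes between $(1+\tau)^{-1}$ and $(1-\tau)^{-1}$ to $\int_0^1du/(\eta_n+\gamma(u))$. On the other steps $\gamma$ is bounded away from zero, so their number and their total contribution are bounded in $n$. Letting $n\to\infty$ and then $\delta\to0$, we obtain
\[
n\sim\int_0^1\frac{du}{\eta_n+\gamma(u)}\sim\pi\sqrt{2p/\eta_n},\qquad\sum_{k=0}^{n-1}(1-u_k)\sim qn .
\]
Thus $\eta_n\sim c/(2n^2)$ with $c=4\pi^2p$. By \eqref{eq:explicit},
\begin{equation}\label{eq:losses}
\nu\theta-\Omega=\nu\eta_n+(q+o(1))n,\qquad\nu\theta-Z_r=\nu\eta_n+(\theta-\eta_n)n,
\end{equation}
where $\eta_n$ and the $o(1)$ term do not depend on $\nu$. Bounded thresholds lose order $\nu$, so the minimizers tend to infinity. Minimizing $c\nu/(2n^2)+qn$ and $c\nu/(2n^2)+\theta n$ gives the claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym} statement (2)]
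At a constant rate $\rho$ and threshold $n$, the idle probability exceeds $(1-\rho)^+$ by
\[
e_n(\rho)=\frac{|1-\rho|}{e^{(n+1)|\log\rho|}-1},
\]
extended by continuity to $\rho=0$ and $\rho=1$. This is exponentially small in $n$ away from $\rho=1$. Substituting $z=(n+1)\log\rho$ and using dominated convergence,
\[
\EE_\PP[e_n(\tilde\rho)]\sim\frac{2p}{n^2}\int_0^\infty\frac{z\,dz}{e^z-1}=\frac{\pi^2p}{3n^2}.
\]
The mean queue length divided by $n$ tends to $\one\{\rho>1\}$ for $\rho\ne1$. So \eqref{eq:losses} holds for the frozen model with $\EE_\PP[e_n(\tilde\rho)]$ in place of $\eta_n$, and the first claim follows.

At a known rate, the social benefit rate is at least $\nu\min\{\rho,1\}-\nu e_n(\rho)-n$. If $|\log\rho|\le\nu^{-1/2}$, take $n=\lceil\sqrt\nu\rceil$. This loses $O(\sqrt\nu)$ on an event of probability $O(\nu^{-1/2})$. Otherwise take $n=\max\{1,\lceil\log\nu/|\log\rho|\rceil\}$, which loses $O(1)+\log\nu/|\log\rho|$. The expected loss is $O(\log^2\nu)$.
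\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym} statement (3)]
Let $L=\lceil\nu^{1/3}\rceil$, and draw $\rho_0\sim\PP$. If $\rho_0\le1$, keep the rate constant. Otherwise redraw it from $\PP(\cdot\mid\tilde\rho>1)$ at the epochs of an independent Poisson process of rate $L^{-2}$. This process is stationary and Markov, with marginal $\PP$. The event $\{\rho_0\le1\}$ contributes at most $\nu(\theta-q)$ to $J_T$.

From now on, condition on $\rho_0>1$ and fix any policy. Lemma~\ref{lem:balance} with $\psi(k)=\nu-k$ shows that the benefit rate is $\nu(1-F_T(0))$ minus the average queue length, up to $o(1)$. Hence
\begin{equation}\label{eq:exo}
\nu-J_T\ge\nu F_T(0)+L(1-F_T(L))-o(1).
\end{equation}

Generate service completions by the ticks of a unit-rate Poisson clock, and call a tick \emph{wasted} if the system is empty. Call a redraw epoch $t$ \emph{bad} if $X_{t-}\le L$ and the following all occur:
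\begin{itemize}
\item the new rate is at most $1+1/L$;
\item there is no redraw in $(t,t+L^2]$;
\item in that window, ticks outnumber arrivals by at least $2L$.
\end{itemize}
Given the past, the first event has probability $(1+o(1))p/(qL)$, and the second has probability $e^{-1}$. Given these two, the third is at least as likely as the event that a Poisson variable with mean $L^2$ exceeds an independent one with mean $L^2+L$ by at least $2L$. By the central limit theorem, this probability has a positive limit. So the three events occur with probability at least $c_1/L$, where $c_1>0$ does not depend on $L$.

By the compensation formula, the expected number of bad epochs in $[0,T]$ is at least $c_1TF_T(L)/L^3$. Their windows are disjoint, and each contains at least $L$ wasted ticks. The expected number of wasted ticks in $[0,T+L^2]$ is at most $TF_T(0)+L^2$. Therefore $F_T(0)\ge c_1F_T(L)/L^2-o(1)$, and \eqref{eq:exo} gives
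\[
\nu-J_T\ge\min\{c_1\nu/L^2,\,L\}-o(1)\ge c_2\nu^{1/3}-o(1)
\]
for a constant $c_2>0$. Removing the conditioning yields $\limsup_TJ_T\le\nu\theta-qc_2\nu^{1/3}$.
\end{proof}

\end{document}
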